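# A short proof of linear convergence for a distributed constrained optimization algorithm with less information storage

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the algorithm DCOAIGT of Liu, Cheng, Yu and Zheng, which minimizes an average of $\mu$-strongly convex and $L$-smooth functions over a common closed convex set. The aim is a simpler proof of its linear convergence theorem. Both iteration variables are measured from an explicit equilibrium, and the triangle inequality shows that a weighted maximum of the two errors contracts at every step. As in the original theorem, the weight matrix is doubly stochastic and need not be symmetric. The proof applies to the step-sizes $\frac{1+\rho_0}{2\mu}<\alpha<\frac{3-\rho_0}{2L}$ and $0<\beta\leqslant1$, where $\rho_0$ is the spectral-norm distance from the weight matrix to the averaging matrix. This region contains the original one and is nonempty exactly when $L/\mu<(3-\rho_0)/(1+\rho_0)$. Finally, two examples with $\beta=1$ show that, in general, the upper bound on $\alpha$ cannot be raised and a positive lower bound is necessary.

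**Keywords** constrained optimization, distributed algorithm, linear convergence, weighted maximum norm

## 1 Introduction

In distributed optimization, the agents of a network minimize the average of their local objective functions while communicating only with their neighbors. Early discrete-time algorithms combined averaging with subgradient steps, first without constraints [1] and then with set constraints [2]. These algorithms need decaying step-sizes to reach the exact solution, and their guaranteed rates are sub-linear.

Later, gradient tracking gave linear rates with constant step-sizes for smooth and strongly convex problems, both unconstrained [3, 4] and constrained [5]. Explicit tracking keeps information from the preceding iterate, which the implicit tracking of [6] avoids. Recently, Liu, Cheng, Yu and Zheng [7] proposed the distributed constrained optimization algorithm with implicit gradient tracking (DCOAIGT) and proved its linear convergence [7, Theorem 1]. Their proof follows the consensus error, the error of the average, and the difference of successive iterates. Six intermediate lemmas lead to a $3\times3$ matrix inequality, which is then handled by Perron–Frobenius theory and a study of the characteristic polynomial. We know of no other proof of the full theorem.

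Concise analyses do exist for closely related methods. Alghunaim et al. [8, 9] subtracted a fixed point from a proximal primal-dual recursion and applied a quadratic Lyapunov function. Xu et al. [10] analyzed a general scheme by operator contraction, and the DCOAIGT recursion is formally its instance $A=B=\mathbf I$, $C=\beta(\mathbf I-\mathbf W)$. Contraction arguments were also used for decentralized gradient descent in [11]. However, these analyses of fixed networks require symmetric matrices. They do not give the theorem of [7], which allows any doubly stochastic weights on the graph.

The main contribution of this work is a short, self-contained proof of that theorem. The details are as follows.

(1) The convergence analysis is reduced to a single scalar inequality $V(l+1)\leqslant qV(l)$. It needs no splitting of the state into average and disagreement, no second-order recursion, no matrix square root, and no spectral radius estimate.

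(2) Under the same assumptions on the functions and the weights, the proof gives a larger step-size region and an explicit rate, in every dimension. A restriction on $L/\mu$ remains, but it is weaker than that of [7].

The ingredients are known. Centering both variables at a fixed point follows [8, 9], and substituting the first update into the second is also done in [10]. The point $\mathbf u^*$ below appears in [7, 8], and weighted maximum norms are a classical tool for iterative methods [12]. Our observation is that such a norm can replace the quadratic Lyapunov function here, so that symmetry plays no role.

Section 2 fixes the notation. Section 3 states and proves the theorem, Section 4 gives the examples, and Section 5 concludes. Appendix A proves the standard estimate for a gradient step.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbf 1\in\mathbb R^M$ be the all-ones vector, $\mathbf I$ the identity matrix, and $\mathbf J=\frac1M\mathbf 1\mathbf 1^{\mathrm T}$. Given $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$, the symbol $\mathbf x$ denotes the $M\times n$ matrix with rows $\mathbf x_j^{\mathrm T}$. Recall that $\|\mathbf B\mathbf x\|_F\leqslant\|\mathbf B\|\|\mathbf x\|_F$.

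The projection $P_{S_0}$ onto a nonempty closed convex set $S_0$ is non-expansive. A point $\mathbf p\in S_0$ equals $P_{S_0}(\mathbf a)$ if and only if $(\mathbf a-\mathbf p)^{\mathrm T}(\mathbf b-\mathbf p)\leqslant0$ for all $\mathbf b\in S_0$.

### 2.2 Graph theory

The agents are the nodes $1,\dots,M$ of an undirected graph $\mathcal G$ with a self-loop at each node. A weight matrix $\mathbf W=[w_{ji}]$ of $\mathcal G$ has $w_{ji}>0$ when $j$ and $i$ are adjacent, and $w_{ji}=0$ otherwise. The weights $w_{ji}$ and $w_{ij}$ may differ.

### 2.3 Matrix theory

A nonnegative matrix $\mathbf W$ is doubly stochastic if $\mathbf W\mathbf 1=\mathbf 1$ and $\mathbf 1^{\mathrm T}\mathbf W=\mathbf 1^{\mathrm T}$. With $\rho_0=\|\mathbf W-\mathbf J\|$, we have

$$
\|\mathbf I-\mathbf W\|\leqslant1+\rho_0,\qquad \|\mathbf W\mathbf y\|_F\leqslant\rho_0\|\mathbf y\|_F\quad\text{whenever }\mathbf 1^{\mathrm T}\mathbf y=0. \tag{1}
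$$

The first bound holds because $\mathbf I-\mathbf W=(\mathbf I-\mathbf J)-(\mathbf W-\mathbf J)$ and $\mathbf I-\mathbf J$ is an orthogonal projector. The second holds because $\mathbf W\mathbf y=(\mathbf W-\mathbf J)\mathbf y$.

## 3 Main results

### 3.1 Problem formulation

For a nonempty closed convex set $S_0\subseteq\mathbb R^n$, consider

$$
\min_{\mathbf s\in S_0}\ g(\mathbf s)=\frac1M\sum_{j=1}^Mg_j(\mathbf s). \tag{2}
$$

**Assumption 1.** Each $g_j$ is differentiable, and there are constants $0<\mu\leqslant L$ such that, for all $j$ and all $\mathbf a,\mathbf b\in\mathbb R^n$,

$$
(\mathbf a-\mathbf b)^{\mathrm T}(\nabla g_j(\mathbf a)-\nabla g_j(\mathbf b))\geqslant\mu\|\mathbf a-\mathbf b\|^2,\qquad
\|\nabla g_j(\mathbf a)-\nabla g_j(\mathbf b)\|\leqslant L\|\mathbf a-\mathbf b\|.
$$

By strong convexity, (2) has a unique solution $\mathbf s^*$, and $\nabla g(\mathbf s^*)^{\mathrm T}(\mathbf b-\mathbf s^*)\geqslant0$ for all $\mathbf b\in S_0$. For any $\alpha>0$, the characterization of the projection therefore gives

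$$
\mathbf s^*=P_{S_0}(\mathbf u^*),\qquad\text{where }\ \mathbf u^*=\mathbf s^*-\alpha\nabla g(\mathbf s^*). \tag{3}
$$

### 3.2 Distributed algorithm and main theorem

We recall the algorithm, with its projection step written out.

**Algorithm 1** (DCOAIGT [7]). Each agent $j$ starts from an arbitrary $\mathbf u_j(0)\in\mathbb R^n$ and from $\mathbf v_j(0)=0$. For $l=0,1,\dots$, it computes

$$
\begin{aligned}
\mathbf s_j(l)&=P_{S_0}(\mathbf u_j(l)),\\
\mathbf u_j(l+1)&=\mathbf s_j(l)-\alpha\nabla g_j(\mathbf s_j(l))-\mathbf v_j(l),\\
\mathbf v_j(l+1)&=\mathbf v_j(l)+\beta\Big(\mathbf u_j(l+1)-\sum_{i=1}^Mw_{ji}\mathbf u_i(l+1)\Big).
\end{aligned} \tag{4}
$$

**Assumption 2.** $\mathbf W$ is a doubly stochastic weight matrix of a connected graph $\mathcal G$.

Throughout, let

$$
\gamma=\max\{1-\alpha\mu,\ \alpha L-1\}\geqslant0,\qquad \delta=1-\rho_0-2\gamma.
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let

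$$
\frac{1+\rho_0}{2\mu}<\alpha<\frac{3-\rho_0}{2L},\qquad0<\beta\leqslant1. \tag{5}
$$

Then $q=1-\delta\min\{\beta,\frac12\}$ lies in $(0,1)$, and for each initialization of Algorithm 1 there is a constant $K$ such that

$$
\|\mathbf s_j(l)-\mathbf s^*\|\leqslant Kq^l\qquad\text{for all }j\text{ and all }l\geqslant0.
$$

The proof is given in Subsection 3.3. The theorem of [7] is a special case.

**Corollary 1** ([7, Theorem 1]). Let Assumptions 1 and 2 hold, let $2L<(3-\rho_0)\mu$, and let

$$
\frac{2}{(3-\rho_0)\mu}<\alpha<\frac1L,\qquad0<\beta\leqslant1.
$$

Then every $\mathbf s_j(l)$ converges linearly to $\mathbf s^*$.

*Proof.* Since $\mu\leqslant L$, the hypothesis gives $\rho_0<1$. Hence $1<\frac{3-\rho_0}{2}$ and $(1+\rho_0)(3-\rho_0)=4-(1-\rho_0)^2<4$. The stated interval for $\alpha$ thus lies strictly inside the one in (5). ∎

### 3.3 Convergence analysis

We need only the standard Lipschitz bound for a gradient step, which involves neither the network nor the algorithm.

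**Lemma 1.** Under Assumption 1, for every $\alpha>0$ the map $\mathbf a\mapsto\mathbf a-\alpha\nabla g_j(\mathbf a)$ is $\gamma$-Lipschitz.

*Proof.* See Appendix A.

**Proof of Theorem 1.** The bounds on $\alpha$ in (5) say exactly that $\delta>0$. Since also $\delta\leqslant1$, we have $q\in(0,1)$. Define

$$
\begin{aligned}
\mathbf x_j(l)&=\mathbf u_j(l)-\mathbf u^*,\\
\mathbf y_j(l)&=\mathbf v_j(l)+\alpha\nabla g_j(\mathbf s^*)-\alpha\nabla g(\mathbf s^*),\\
\mathbf t_j(l)&=\mathbf s_j(l)-\mathbf s^*-\alpha\big(\nabla g_j(\mathbf s_j(l))-\nabla g_j(\mathbf s^*)\big).
\end{aligned}
$$

By (3) and non-expansiveness, $\|\mathbf s_j(l)-\mathbf s^*\|\leqslant\|\mathbf x_j(l)\|$. Lemma 1 then gives $\|\mathbf t(l)\|_F\leqslant\gamma\|\mathbf x(l)\|_F$.

Since $(\mathbf I-\mathbf W)\mathbf 1=0$, the iteration (4) reads

$$
\begin{aligned}
\mathbf x(l+1)&=\mathbf t(l)-\mathbf y(l),\\
\mathbf y(l+1)&=\mathbf y(l)+\beta(\mathbf I-\mathbf W)\mathbf x(l+1)\\
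&=(1-\beta)\mathbf y(l)+\beta\mathbf W\mathbf y(l)+\beta(\mathbf I-\mathbf W)\mathbf t(l).
\end{aligned} \tag{6}
$$

From $\mathbf v(0)=0$ we get $\mathbf 1^{\mathrm T}\mathbf y(0)=0$. As $\mathbf 1^{\mathrm T}(\mathbf I-\mathbf W)=0$, it follows that $\mathbf 1^{\mathrm T}\mathbf y(l)=0$ for all $l$.

Now put

$$
V(l)=\max\big\{(1+\rho_0)\|\mathbf x(l)\|_F,\ 2\|\mathbf y(l)\|_F\big\},
$$

so that $(1+\rho_0)\|\mathbf t(l)\|_F\leqslant\gamma V(l)$ and $\|\mathbf y(l)\|_F\leqslant V(l)/2$. Taking norms in (6) and using (1), we obtain

$$
\begin{aligned}
(1+\rho_0)\|\mathbf x(l+1)\|_F&\leqslant\Big(\gamma+\frac{1+\rho_0}{2}\Big)V(l)=\Big(1-\frac\delta2\Big)V(l),\\
2\|\mathbf y(l+1)\|_F&\leqslant(1-\beta+\beta\rho_0+2\beta\gamma)V(l)=(1-\beta\delta)V(l).
\end{aligned}
$$

Therefore $V(l+1)\leqslant qV(l)$, and $\|\mathbf s_j(l)-\mathbf s^*\|\leqslant V(l)\leqslant q^lV(0)$. ∎

**Remark 1.** The saving comes from keeping the variable $\mathbf v$. Eliminating it, as in [7, Lemma 5], produces a second-order recursion, so the increments $\mathbf u(l)-\mathbf u(l-1)$ must be controlled as well. In contrast, $\mathbf y$ already lies in the subspace on which $\mathbf W$ contracts, and $\mathbf x$ is damped by the local gradient steps alone.

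**Remark 2.** The weights in $V$ were chosen for simplicity, and other weights recover the rate implicit in [7]. Assume the hypotheses of Corollary 1, so that $\gamma=1-\alpha\mu>0$, and let $\rho_1=\|(1-\beta)\mathbf I+\beta\mathbf W-\mathbf J\|$. The rate given by [7, Eq. (11)] is the larger root of $(\lambda-\gamma)(\lambda-\rho_1)=2\beta\gamma$. On the other hand, (6) yields

$$
\|\mathbf x(l+1)\|_F\leqslant\gamma\|\mathbf x(l)\|_F+\|\mathbf y(l)\|_F,\qquad
\|\mathbf y(l+1)\|_F\leqslant(1+\rho_0)\beta\gamma\|\mathbf x(l)\|_F+\rho_1\|\mathbf y(l)\|_F.
$$

Let $q_*>\gamma$ be the larger root of $(\lambda-\gamma)(\lambda-\rho_1)=(1+\rho_0)\beta\gamma$. These two bounds show that $\max\{(q_*-\gamma)\|\mathbf x(l)\|_F,\|\mathbf y(l)\|_F\}$ contracts by the factor $q_*$. Since $1+\rho_0<2$, this factor is smaller than that of [7].

**Remark 3.** Section 4 of [7] also proposes the variant $\mathbf s_j(l)=P_{S_0}(\sum_iw_{ji}\mathbf u_i(l))$ and omits its analysis. For this variant,

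$$
\sum_j\|\mathbf s_j(l)-\mathbf s^*\|^2\leqslant\|\mathbf W\mathbf x(l)\|_F^2\leqslant\|\mathbf x(l)\|_F^2,
$$

because a doubly stochastic matrix has norm $1$. The proof needs nothing else about $\mathbf s_j(l)$, so Theorem 1 holds for the variant too.

## 4 Examples

Two examples, solved by hand, illustrate the bounds on $\alpha$. In both, $n=1$, $S_0=\mathbb R$, $g_j(s)=s^2/2$ and $\beta=1$, so that $\mu=L=1$, $\mathbf s^*=0$ and $\mathbf s(l)=\mathbf u(l)$. Put $c=1-\alpha$. If $\mathbf W\mathbf e=w\mathbf e$ and $\mathbf u(0)=\mathbf e$, then (4) gives $\mathbf u(l)=a_l\mathbf e$, where

$$
a_0=1,\qquad a_1=c,\qquad a_{l+2}=(w+c)a_{l+1}-ca_l. \tag{7}
$$

**Example 1** (the upper bound). For any $\rho_0\in[0,1)$, take

$$
\mathbf W=\frac12\begin{pmatrix}1-\rho_0&1+\rho_0\\1+\rho_0&1-\rho_0\end{pmatrix},\qquad\mathbf e=\begin{pmatrix}1\\-1\end{pmatrix},\qquad w=-\rho_0.
$$

At the endpoint $\alpha=(3-\rho_0)/2$ we have $\gamma=-c=(1-\rho_0)/2$, and the solution of (7) is

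$$
a_l=\frac{2\gamma(-1)^l+(1-\gamma)\gamma^l}{1+\gamma}.
$$

This sequence does not converge. Thus, for every $\rho_0\in[0,1)$, Theorem 1 would be false if the upper endpoint in (5) were included.

**Example 2** (a lower bound is needed). On the triangle, take the nonsymmetric weights

$$
\mathbf W=\frac18\begin{pmatrix}4&3&1\\1&4&3\\3&1&4\end{pmatrix}.
$$

This circulant matrix has the eigenvalues $1$, $w=(2+\mathrm i\sqrt3)/8$ and $\bar w$. Hence $\rho_0=\sqrt7/8$, and the region (5) is nonempty.

Now let $0<\alpha<\sqrt3/8$. The characteristic roots of (7) have product $c>0$, so they can be written as $z_1=r\mathrm e^{\mathrm i\theta}$ and $z_2=(c/r)\mathrm e^{-\mathrm i\theta}$ with $r\geqslant c/r>0$. Then

$$
r-\frac cr\geqslant\operatorname{Im}(z_1+z_2)=\frac{\sqrt3}{8}>\alpha=1-c,
$$

which forces $r>1$. The coefficient of $z_1^l$ in $a_l$ is $(c-z_2)/(z_1-z_2)$, and it is nonzero because $|z_2|<c$. Hence $a_l$ is unbounded. By linearity, the real or the imaginary part of $\mathbf e$ is a real initial state from which the algorithm diverges. This example does not show that the particular lower bound in (5) is optimal.

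## 5 Conclusion

The linear convergence theorem for DCOAIGT has been derived from a one-step contraction in a weighted maximum norm. For smooth and strongly convex local functions and doubly stochastic weights, the proof covers all step-sizes allowed in [7], as well as the larger region (5). That region still requires $L/\mu<(3-\rho_0)/(1+\rho_0)$. The exact convergence region, including its dependence on $\beta$, has not been determined here.

## Appendix A

Lemma 1 is classical (see, e.g., [11, Section III]). A standard proof is included for completeness.

**Proof of Lemma 1.** For $n=1$, the case written out in [7], the difference quotients of $g_j'$ lie in $[\mu,L]$. Those of $a\mapsto a-\alpha g_j'(a)$ therefore lie in $[1-\alpha L,1-\alpha\mu]\subseteq[-\gamma,\gamma]$.

For general $n$, suppose first that $g_j$ is twice continuously differentiable. Letting $\mathbf b\to\mathbf a$ along lines in Assumption 1 shows that the symmetric matrix $\nabla^2g_j(\mathbf a)$ has its eigenvalues in $[\mu,L]$. The Jacobian $\mathbf I-\alpha\nabla^2g_j$ thus has norm at most $\gamma$ everywhere, and integration along a segment proves the claim.

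Otherwise, convolve $g_j$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. The resulting function is smooth, and its gradient is an average of translates of $\nabla g_j$. This gradient satisfies both inequalities of Assumption 1 and differs from $\nabla g_j$ by at most $L\varepsilon$. Apply the smooth case and let $\varepsilon\to0$. ∎
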